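# No Free Lunch by Solving for the Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radcliffe and Surry showed that all non-repeating search algorithms are isomorphic, and that they perform identically over any set of representations closed under permutation. This paper obtains both statements from a single equation. Of the two conditions that define a run of an algorithm, only one mentions the representation, and it can be solved for the representation directly. The proof needs no auxiliary lemma, counting or probability, and no induction beyond the recurrence that defines a run. The non-uniform No Free Lunch Theorem follows from the same equation.

## 1 Overview

The No Free Lunch Theorem (Wolpert & Macready, 1995, 1997) says that search algorithms which never resample a point cannot be told apart by their average performance over all objective functions. Radcliffe & Surry (1995) gave a stronger form. In it the average becomes an arbitrary measure of overall performance, and the ensemble may be any set of representations closed under permutation.

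Many proofs of such results are known. Wolpert and Macready use induction on the number of samples, and Droste *et al.* (2002) use induction on the size of the space. Culberson (1998) and Häggström (2007) let each value be chosen only when it is requested. For a general permutation-closed set, that approach requires tracking the distribution of the values not yet seen. Joyce & Herrmann (2018) count in a tree of possible runs.

The simplest full proof known to the present writer is the *counting proof*, associated with Schumacher *et al.* (2001) and English (2000, 2004). It considers the map taking a function to the sequence an algorithm produces from it, and has three steps:

1. The sequence is a rearrangement of the function, so the map sends a permutation-closed set into itself.
2. By induction, two runs producing the same sequence visit the same points, so the map is injective.
3. The set is finite, so by the pigeonhole principle the map is surjective.

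The proof given here starts from the sequence and writes down the one function that produces it. The three steps are then replaced by one cancellation: $g\circ x=s$ if and only if $g=s\circ x^{-1}$.

The counting proof is already short, so the saving is modest, and the ingredients have precedents. Supplying the answers before fixing the function is Culberson's adversary. That the answers determine the points visited is the content of step 2, and is already used by Radcliffe and Surry. English, in a later preface to English (1996), uses the same fact to equate the probability of an adaptively sampled sequence with that of a sample at fixed points. This is a probabilistic form of the first equivalence in (3) below. The contribution claimed here is only the reduction of the whole theorem to (3). (These accounts of other proofs rest partly on recollection and on the survey by McDermott, 2019.)

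Terminology is fixed first, and the theorem and its corollaries are proved in section 3. The later sections, on revisiting and on infinite spaces, are not needed for that proof.

## 2 Terminology

### 2.1 Representations and Permutations

Fix an *objective function* $f:\mathcal S\to\mathcal R$ on a *search space* $\mathcal S$. Algorithms work in a finite *representation space* $\mathcal C$, whose points are decoded by a *growth function*, or *representation*, $g\in\mathcal S^{\mathcal C}$. Radcliffe and Surry take $g$ to be surjective. That is not assumed here, and $\mathcal S$ and $\mathcal R$ may be any sets.

Label the points so that $\mathcal C=\{1,\dots,n\}$. A sequence of length $n$ is then the same thing as a function on $\mathcal C$. In particular, a sequence of $n$ points of $\mathcal S$ is a member of $\mathcal S^{\mathcal C}$, and a sequence of $n$ distinct points of $\mathcal C$ is a permutation of $\mathcal C$.

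A set $\mathcal G\subseteq\mathcal S^{\mathcal C}$ is *closed under permutation* if $g\circ\pi\in\mathcal G$ for every $g\in\mathcal G$ and every permutation $\pi$ of $\mathcal C$.

### 2.2 Search Algorithms

A *search algorithm* is a mapping $A$ that takes the points of $\mathcal C$ visited so far, together with their objective function values, and returns the next point. As in Radcliffe & Surry (1995), a *stochastic* algorithm also receives a fixed seed, which will be treated as part of $A$.

The *run* of $A$ under $g$ is the pair of sequences $(x,s)$ satisfying

$$x_i=A\big(\langle x_j\rangle_{j<i},\ \langle f(s_j)\rangle_{j<i}\big)\qquad(1\le i\le n),\tag{1}$$

$$s=g\circ x.\tag{2}$$

These conditions define $x_1,s_1,x_2,s_2,\dots$ in turn. Call $s$ the *search sequence*, and write $s=T_A(g)$.

An algorithm is *non-repeating* if, given fewer than $n$ points and any values for them, it returns a point not among them. It would suffice to require this only on runs under the representations being considered. Replacing every repeated proposal by the least unvisited point then gives a non-repeating algorithm with the same runs under those representations.

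### 2.3 Performance Measures

A *performance measure* is any function of the sequence of observed values $f\circ T_A(g)$. This includes measures that inspect only an initial segment. An *overall performance measure* on $\mathcal G$ is any function of the multiset of these sequences, one for each $g\in\mathcal G$.

## 3 No Free Lunch Theorems

**Definition (Isomorphism).** Algorithms $A$ and $B$ are *isomorphic with respect to $f$ and $g$* if $T_A(g)=T_B(g\circ\pi)$ for some permutation $\pi$ of $\mathcal C$. ■

The following statement contains both theorems of Radcliffe & Surry (1995).

**Theorem (Isomorphism and equal performance).** *Let $A$ be a non-repeating stochastic search algorithm, and let $\mathcal G\subseteq\mathcal S^{\mathcal C}$ be closed under permutation. Then the multiset of search sequences $T_A(g)$, for $g\in\mathcal G$, is $\mathcal G$ itself, each member occurring once.*

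*Consequently, any two such algorithms $A$ and $B$ agree on every overall performance measure on $\mathcal G$, and are isomorphic with respect to $f$ and every $g$.*

*Proof.* Take any $s\in\mathcal S^{\mathcal C}$. The recurrence (1) does not mention $g$, so it defines $x$ from $s$ alone, and $x$ is a permutation because $A$ is non-repeating. The only condition left for $s$ to be the search sequence under $g$ is (2), so

$$T_A(g)=s\iff g\circ x=s\iff g=s\circ x^{-1}.\tag{3}$$

Thus exactly one $g$ yields $s$, and by closure this $g$ lies in $\mathcal G$ if and only if $s$ does. This is the first assertion.

Hence $A$ and $B$ have the same multiset of search sequences over $\mathcal G$. Composing with $f$ gives equal overall performance. Taking $\mathcal G$ to be the set of all $g\circ\pi$, for a given $g$, gives isomorphism. □

Table 1 illustrates the calculation.

| Search sequence $s$ | Points $x$, from (1) | Representation $s\circ x^{-1}$ |
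|:-:|:-:|:-:|
| ⟨1,0,0⟩ | ⟨2,1,3⟩ | ⟨0,1,0⟩ |
| ⟨0,1,0⟩ | ⟨2,3,1⟩ | ⟨0,0,1⟩ |
| ⟨0,0,1⟩ | ⟨2,3,1⟩ | ⟨1,0,0⟩ |

**Table 1.** Here $n=3$, and $f$ is the identity on $\{0,1\}$. The algorithm starts at point 2. It continues with points 1 and 3 if it sees the value 1, and with points 3 and 1 otherwise. The two outer columns list the same set $\mathcal G$.

Since surjectivity was not used, the result for objective functions follows without grouping them by their images.

**Corollary (No Free Lunch and enumeration).** *Over all functions from a finite search space to $\mathcal R$, every non-repeating algorithm has the same overall performance as enumeration. In particular, for finite $\mathcal R$, all such algorithms have the same mean under any real-valued performance measure.*

*Proof.* Apply the theorem with $\mathcal C$ the given search space, $\mathcal S=\mathcal R$, $f$ the identity and $\mathcal G=\mathcal R^{\mathcal C}$. Enumeration is itself a non-repeating algorithm, and the mean is an overall performance measure. □

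Equation (3) also gives the non-uniform theorem of Streeter (2003), English (2004) and Igel & Toussaint (2004). The converse uses the usual comparison of two enumerations, as in the last of these papers.

**Corollary (Non-uniform ensembles).** *Let $\mathcal S$ be finite, and draw $g$ from a distribution $p$ on $\mathcal S^{\mathcal C}$. The distribution of $T_A(g)$ is the same for all non-repeating $A$ if and only if $p(s\circ\pi)=p(s)$ for all $s$ and all permutations $\pi$. In that case it equals $p$.*

*Proof.* By (3), the probability of the search sequence $s$ is $p(s\circ x^{-1})$, which equals $p(s)$ under the stated condition. Conversely, the enumerations with $x$ the identity and with $x=\pi^{-1}$ give $s$ the probabilities $p(s)$ and $p(s\circ\pi)$ respectively. □

The distribution $p$ so obtained is the same for every seed. It is therefore unchanged if the seed is drawn at random, independently of $g$.

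## 4 Algorithms that Revisit Points

Radcliffe and Surry define isomorphism only for non-repeating algorithms, so section 3 proves their theorems as stated. Their later discussion also applies the word to algorithms that revisit points, and equal performance holds under that reading too. Conditions (1) and (2) are now continued until the whole of $\mathcal C$ has been visited. As in their paper, this is assumed to happen on every run.

**Theorem (Isomorphic algorithms with revisits).** *Let $\mathcal G$ be a set of surjective growth functions that is closed under permutation. If $A$ and $B$ are isomorphic with respect to $f$ and every $g\in\mathcal G$, then they agree on every overall performance measure on $\mathcal G$.*

*Proof.* A search sequence $s$ still determines $x$ through (1). Since $x$ covers $\mathcal C$, equation (2) then determines $g$. Each algorithm therefore produces $|\mathcal G|$ distinct sequences over $\mathcal G$. This number is finite, because a surjective image of $\mathcal C$ is finite. By isomorphism and closure, every sequence produced by $A$ is produced by $B$, so the two collections coincide. □

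## 5 Infinite Representation Spaces

One way to confirm that section 3 contains no concealed counting is to take $\mathcal C=\mathbb N=\{1,2,\dots\}$. Suppose that the algorithms list every point exactly once, whatever values they are given. Then $x$ is again a permutation for every $s$, and the main theorem holds with the same proof, word for word. (Rowe *et al.*, 2009, give a general set-theoretic treatment of arbitrary domains.)

The counting proof does not carry over, because its first two steps no longer imply the conclusion. To see this, let $f$ be the identity on $\mathbb N$, and let $\mathcal G$ be the set of bijections of $\mathbb N$. Let $A$ visit $2,3,4,\dots$ for as long as the values it sees are $1,2,3,\dots$. After the first departure from this pattern, let it always take the least unvisited point.

Under any $g\in\mathcal G$ a departure must occur, since otherwise $g(k+1)=k=g(1)$ for some $k$. Every run under $\mathcal G$ therefore visits each point exactly once, and $T_A$ maps $\mathcal G$ injectively into itself. Yet it never produces $\langle1,2,3,\dots\rangle$. The proof in section 3 locates the failure: for this one sequence $s$, the $x$ given by (1) omits the point 1 and is not a permutation.

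## 6 Outlook

Equation (3) holds without any assumption on the ensemble, and closure was used only to compare $s$ with $s\circ x^{-1}$. For an arbitrary class $\mathcal G$, an algorithm therefore produces exactly those sequences $s$ for which $s\circ x^{-1}\in\mathcal G$. Any advantage it gains over the enumeration $1,\dots,n$ must come from visiting orders $x$ that fail to preserve the class. It is natural to ask for which structured classes this description can be turned into useful predictions of performance.
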